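# Mixed Strategies Bring Min-Max Optimization from PPAD down to CLS

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a first-order Nash equilibrium of a smooth zero-sum game is PPAD-complete, even for a quadratic payoff on a box. A popular remedy lifts the game to probability measures and seeks a pair that is stationary in the Wasserstein geometry, called an infinite-dimensional first-order Nash equilibrium (IFNE). The known efficiency guarantee for this notion assumes a Polyak-Łojasiewicz (PL) condition. We ask: *Does the lift make the game easier when nothing is assumed about its landscape?* We prove that it does, unless PPAD = CLS. For polynomial payoffs, and more generally for separable ones, computing an IFNE is CLS-complete. It is therefore equivalent to finding a stationary point of a minimization problem. For arbitrary smooth payoffs and inverse-polynomial accuracy, the problem again lies in CLS, and it is hard for the subclass UEOPL. At that accuracy no black-box reduction can make it CLS-hard. The last two results together separate UEOPL from CLS in the black-box model.

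## 1 Introduction

Adversarial training and generative modeling lead to zero-sum games whose payoff is neither convex nor concave. Global solutions are out of reach, so one looks for a point at which neither player has an improving direction. For a single player, gradient descent finds such a point in time polynomial in the inverse accuracy. At exponential accuracy, the single-player problem is complete for CLS = PPAD ∩ PLS [11]. For two players, the problem is PPAD-complete already at inverse-polynomial accuracy. This was proved for coupled constraints in [7], for boxes in [2], and for quadratic payoffs on boxes in [3].

A separate line of work lets the players choose probability measures, represented by particles [8, 17, 24]. The paper [19] defines the corresponding first-order notion, the IFNE, and asks whether descent-ascent methods reach it efficiently. Its positive answer relies on PL conditions, which hide the role of randomization. If both players satisfy one, every stationary pair is a global equilibrium, so the unregularized game has a pure solution. This leaves a basic question open: *What does mixing buy computationally in a general smooth game?*

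Our contributions are the following. (1) We show that computing an IFNE is a local search problem, although neither player can compute a best response. It is CLS-complete for separable games (Theorem 4.1), and it lies in CLS for all smooth games at inverse-polynomial accuracy (Theorem 4.2). (2) We show that the latter problem is UEOPL-hard (Theorem 4.3). A polynomial-time particle method for all smooth games would therefore solve simple stochastic games and P-matrix linear complementarity problems. (3) We show that it is strictly easier than CLS in the black-box model (Theorem 4.4).

| Payoff and accuracy | Pure strategies [2, 3, 7] | Mixed strategies (this paper) |
|---|---|---|
| Polynomial payoff, exponential accuracy | PPAD-complete | CLS-complete |
| Smooth payoff, inverse-polynomial accuracy | PPAD-complete | In CLS and UEOPL-hard; not CLS-hard under black-box reductions |

**Related work.** For pure strategies, [4] proves an exponential query lower bound, and [21] proves CLS-hardness with one variable per player. Earlier CLS upper bounds for zero-sum games, such as [1], concern a maximizer that can best-respond efficiently. Descent with a global maximization oracle is analyzed in [20]. Replacing that oracle by local ascent leads to the greedy equilibria of [22], a different solution concept. Tractable correlated notions for non-concave games appear in [6].

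Several ingredients of our proofs are borrowed. The lexicographic argument in Lemma 3.2 goes back to Buss and Krajíček [5]. Proposition 3.4 is the regret bound for online gradient descent [25]. Our hard game is a race along a path, as in [16], and it stores dyadic checkpoints, as in pebbling constructions [18]. The class UEOPL, and the question of whether it is smaller than CLS, come from [13].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal X=[0,1]^d$, and $\delta_x$ for the Dirac measure at $x$. A measure in an argument denotes integration, so $f(x,\nu)=\int f(x,y)\,d\nu(y)$. For $x\in\mathcal X$ and $g\in\mathbb R^d$, let
$$\operatorname{gap}(x,g)=\max_{z\in\mathcal X}\langle g,x-z\rangle .$$
This quantity is nonnegative and $\sqrt d$-Lipschitz in $g$.

## 2 Problem Formulation and Complexity Classes

### 2.1 From Pure to Mixed Strategies

We study the lifted game
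$$\min_{\mu}\max_{\nu}\ f(\mu,\nu),\tag{2.1}$$
where $\mu$ and $\nu$ are probability measures on $\mathcal X$. No regularizer is added.

**Assumption 2.1.** For a given integer $L\ge1$, we have $|f|\le L$ and $\|\nabla f\|\le L$, and $\nabla f$ is $L$-Lipschitz. A given polynomial-time program evaluates $f$ and $\nabla f$ at rational points to any requested number of bits.

**Example 2.2.** A game is *separable* [9] if $f(x,y)=\langle\phi(x),\psi(y)\rangle$ for maps $\phi,\psi:\mathcal X\to[-L,L]^r$ given by such programs. Every polynomial written as a list of monomials, with exponents in unary, has this form. In that case a valid $L$ can be computed from the input.

### 2.2 Accuracy of Solutions

**Definition 2.3 (IFNE).** The first-order errors of a pair $(\mu,\nu)$ are
$$\mathcal J_\mu=\int\operatorname{gap}\big(x,\nabla_xf(x,\nu)\big)\,d\mu(x),\qquad \mathcal J_\nu=\int\operatorname{gap}\big(y,-\nabla_yf(\mu,y)\big)\,d\nu(y).$$
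The pair is an *$\varepsilon$-IFNE* if both errors are at most $\varepsilon$.

For Dirac measures this is the usual notion of a first-order equilibrium. Definition 2.5 of [19] instead uses the largest first-order gain within Wasserstein distance one. In terms of couplings, that quantity is
$$\widetilde{\mathcal J}_\mu=\sup\ \mathbb E\langle\nabla_xf(X,\nu),X-X'\rangle,$$
where the supremum runs over optimally coupled pairs with $X\sim\mu$ and $\mathbb E\|X-X'\|^2\le1$. The two measures of error are polynomially equivalent.

**Proposition 2.4.** We have $\mathcal J_\mu^2/(6Ld)\le\widetilde{\mathcal J}_\mu\le\mathcal J_\mu$, and likewise for $\nu$.

*Proof.* The proof is in §A.1. □

### 2.3 Search Problems

We take $1/\varepsilon$ to be a positive integer, and $d$ and $r$ are given in unary. A solution is any finitely supported $\varepsilon$-IFNE with rational atoms and weights. We consider two problems.

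- **Separable-IFNE:** the game is separable, and $L$ and $1/\varepsilon$ are given in binary.
- **Smooth-IFNE:** the game is arbitrary, and $L$ and $1/\varepsilon$ are given in unary.

Assumption 2.1 is treated as a promise. A problem *lies in* a class if it reduces in polynomial time to a member of that class. Our hardness reductions always respect the promise, and they decode solutions with any number of atoms.

The class PLS consists of the problems that reduce to finding a local maximum of a polynomial-time integer potential under a polynomial-time neighbor map. Finding an approximate fixed point of an efficiently computable Lipschitz self-map of a box lies in PPAD [7, 10]. We use the theorem CLS = PPAD ∩ PLS [11]. The class UEOPL ⊆ CLS is defined by the problem UniqueEOPL [13], which is recalled in §C.1.

## 3 Local Search Algorithms for Mixed Equilibria

Let $h$ be the largest power of two with $h\le\varepsilon^2/(1024L^2d^2)$, and let $\Gamma=\mathcal X\cap(h\mathbb Z)^d$. We write $[z]_\Gamma$ for a point of $\Gamma$ nearest to $z$, and we set $\Delta=\varepsilon^2/(1024Ld)$.

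### 3.1 Local Search over Guessed Best Responses

The first lemma moves a single particle.

**Lemma 3.1.** Let $W$ be $f(\cdot,\nu)$ or $-f(\mu,\cdot)$ for a finitely supported rational measure. From $x\in\Gamma$ one can compute in polynomial time a point $x^+\in\Gamma$ such that
$$\operatorname{gap}(x,\nabla W(x))>\varepsilon/8\quad\Longrightarrow\quad W(x^+)\le W(x)-\Delta .$$

*Proof.* The proof is in §A.2. □

The payoff cannot serve as a potential, because the players move it in opposite directions. We therefore search over entire runs of an idealized algorithm. Whenever that algorithm needs the answer to a hard maximization problem, it reads a guess from a tape.

**Lemma 3.2.** Suppose that a polynomial-time procedure reads entries of a tape $(a_1,\dots,a_M)\in\Gamma^M$ in order, where $M$ is polynomial. Before reading $a_i$, it fixes a polynomial-time score $s_i:\Gamma\to\mathbb Z$ that depends only on the instance and on $a_1,\dots,a_{i-1}$. Suppose that on every tape it returns either a solution or a *correction*, that is, a pair $(i,a)$ such that $a_i$ was read and $s_i(a)>s_i(a_i)$. Then the problem lies in PLS.

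*Proof.* The proof is in §A.3. □

### 3.2 Algorithm for Separable Games

Fix approximations $\widehat\phi,\widehat\psi:\Gamma\to2^{-b}\mathbb Z^r$, with $b$ polynomial, such that
$$|\langle\widehat\phi(x),\widehat\psi(y)\rangle-f(x,y)|\le\Delta/3 .\tag{3.1}$$
The ellipsoid method gives a polynomial-time algorithm $\mathcal E$ that finds a saddle point of $\langle\cdot,\cdot\rangle$ over two polytopes, given linear maximization oracles for both (§B.2).

We answer its oracle calls from the tape. A call in direction $e$ to the first oracle is answered by $\widehat\phi(a)$, where $a$ is the next entry. After scaling $e$ to be integral, the score of this entry is $2^b\langle e,\widehat\phi(a)\rangle$. The second oracle uses $\widehat\psi$. Repeated calls reuse their earlier answer. The entries read for each oracle form that player's *pool*.

**Algorithm 1** (separable games)

1. Call both oracles in direction $0$, so that both pools are nonempty.
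2. Run $\mathcal E$ for at most its time bound. If it returns $(\phi^*,\psi^*)$, make two *final calls*: the first oracle in direction $-\psi^*$, and the second in direction $\phi^*$.
3. If some entry is outscored, on its own call, by a point of the same pool, return that correction.
4. By linear programming, find $\mu$ and $\nu$ on the pools with $\int\widehat\phi\,d\mu=\phi^*$ and $\int\widehat\psi\,d\nu=\psi^*$.
5. Apply Lemma 3.1 to every atom of $\mu$ and of $\nu$. If a moved atom outscores the answer to that player's final call, return that correction. Otherwise return $(\mu,\nu)$.

### 3.3 Algorithm for General Smooth Games

A general game has no small feature space. We let the minimizer keep one particle $x$ and propose a target $z$ to move toward. The maximizer may object. Set
$$\eta=\frac{\varepsilon}{8Ld},\qquad\lambda=\frac{\varepsilon}{32L^2},\qquad T=\frac{256dL^2}{\varepsilon^2},\qquad K=\frac{64dL^2}{\varepsilon^2}+1 .$$
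Let $\widehat g=(\widehat g_x,\widehat g_y)$ be the computed gradient of $f$, with error at most $\varepsilon/(16\sqrt d)$. In particular $\|\widehat g\|\le2L$.

**Definition 3.3.** A point $y\in\Gamma$ is an *objection* to $(x,z)$ if
$$\operatorname{gap}\big(y,-\widehat g_y(x,y)\big)\le\varepsilon/2\qquad\text{and}\qquad\langle\widehat g_x(x,y),x-z\rangle\le\varepsilon/2 .$$

An objection is thus a nearly stationary reply to $x$ against which moving toward $z$ gains little. The next two propositions show that many objections at one point form an equilibrium, and that every long path meets an objection.

**Proposition 3.4.** Let $x\in\mathcal X$, $z_1=0$ and $z_{l+1}=[z_l-\lambda g_l]_\Gamma$. Suppose that $\|g_l\|\le2L$ and $\langle g_l,x-z_l\rangle\le\varepsilon/2$ for $1\le l\le T$. Then $\operatorname{gap}\big(x,T^{-1}\sum_lg_l\big)\le11\varepsilon/16$.

*Proof.* The proof is in §A.4. □

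**Proposition 3.5 (Backtracking).** Let $x_{k+1}=x_k+\eta(\bar z_k-x_k)$ for $0\le k<K$, where $x_0$ and all $\bar z_k$ lie in $\Gamma$. In time polynomial in $d$, $L$, $1/\varepsilon$ and the input length, one can find an index $k$ and an objection to $(x_k,\bar z_k)$.

*Proof.* The proof is in §A.5. □

**Algorithm 2** (general smooth games)

1. Set $x_0=0$.
2. For $k=0,\dots,K-1$, set $z=0$ and repeat the following.
   - Read the next entry $y$. Its score is $1$ if it is an objection to $(x_k,z)$, and $0$ otherwise.
   - If the score is $1$, set $z\leftarrow[z-\lambda\widehat g_x(x_k,y)]_\Gamma$. Once $T$ objections $y_1,\dots,y_T$ have been read at $x_k$, return $\big(\delta_{x_k},T^{-1}\sum_l\delta_{y_l}\big)$.
   - If the score is $0$, set $\bar z_k=z$ and $x_{k+1}=x_k+\eta(\bar z_k-x_k)$, and go to the next $k$.
3. Find an objection to some $(x_k,\bar z_k)$ by Proposition 3.5. Return it as a correction of the last entry read at $x_k$.

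## 4 Main Results

We treat separable games in §4.1 and general smooth games in §4.2. In §4.3 we show that high accuracy is essential for CLS-hardness.

### 4.1 Completeness for Separable Games

**Theorem 4.1.** Separable-IFNE is CLS-complete. It remains CLS-complete for quadratic payoffs.

*Proof.* The proof is in §B.2. □

The new part is membership, since hardness is inherited from quadratic minimization [12]. On quadratic payoffs, pure first-order equilibria are PPAD-complete [3]. Mixing therefore removes the entire gap in complexity between quadratic min-max optimization and quadratic minimization.

### 4.2 General Games at Inverse-Polynomial Accuracy

**Theorem 4.2.** Smooth-IFNE lies in CLS.

*Proof.* The proof is in §B.3. □

The proof needs only one particle for the minimizer and $O(dL^2/\varepsilon^2)$ equally weighted particles for the maximizer. At this accuracy minimization takes polynomial time, so one might hope for the same here. The next theorem is evidence against that hope.

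**Theorem 4.3.** Smooth-IFNE is UEOPL-hard, even for payoffs with $f(y,x)=-f(x,y)$.

*Proof.* The proof is in §C. □

In the hard game, each particle encodes a position on an exponentially long path. A player who lags behind receives, through the gradient, a checkpoint closer to the opponent. At an equilibrium each player must then be ahead of the other with probability at least $2/3$, which is impossible.

### 4.3 Separation from CLS

We use a layered form of End-of-Potential-Line (see [14]), which we call Line. Let $N=2^n$. The nodes are the pairs $(j,u)$ with *level* $0\le j\le N$ and *label* $0\le u<N$. A table $I$ gives each node an entry consisting of a pointer one level down and a pointer one level up. Either pointer may be empty. Two nodes are joined by an edge if they point to each other. A solution is the root $(0,0)$ if it has no edge, or any other node with exactly one edge. Line lies in both PPAD and PLS, and hence in CLS.

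A *black-box reduction* from Line to Smooth-IFNE consists of the following data for each $n$.

- Parameters $d$, $L$ and $1/\varepsilon$, bounded by a polynomial in $n$.
- For each table $I$, a payoff $f^I$ with the bounds of Assumption 2.1. Its values and gradients are approximated using polynomially many queries to $I$.
- A decoder that turns every $\varepsilon$-IFNE of $f^I$ into a solution of $I$, using polynomially many queries.

The query bounds may depend polynomially on $n$, on the requested number of bits, and on the length of the argument. Computation between queries is unrestricted.

**Theorem 4.4.** There is no black-box reduction from Line to Smooth-IFNE.

*Proof.* The proof is in §D. □

The proof updates the target in Algorithm 2 with the *average* objection over all continuations of a partly revealed path. Independent samples of these objections form an equilibrium. They refer to different continuations, but they fit together as fragments of disjoint paths, from which no solution can be read. Theorem 4.3 escapes this argument because two parallel paths already count as a solution of UniqueEOPL.

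The reduction in Theorem 4.3 uses its instance only through queries. Composing reductions therefore gives the following consequence.

**Corollary 4.5.** There is no black-box reduction from Line to UniqueEOPL. Hence UEOPL is strictly contained in CLS in the black-box model.

We leave two questions open. We do not identify a class for which Smooth-IFNE is complete. We also do not know whether non-separable games remain in CLS at exponential accuracy.

## A Auxiliary Results

### A.1 Proof of Proposition 2.4

The upper bound holds pointwise. For the lower bound, put $W=f(\cdot,\nu)$ and $\gamma=\operatorname{gap}(x,\nabla W(x))$. Let $x'$ minimize $W+L\|\cdot-x\|^2$ over $\mathcal X$. The map $x\mapsto x'$ is the gradient of a convex function, so it is an optimal transport map. Since $W$ is $L$-Lipschitz, we have $\|x'-x\|\le1$.

Let $z$ attain the gap and let $s=\gamma/(3Ld)\le1$. Comparing $x'$ with $x+s(z-x)$ and using smoothness on both sides gives
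$$\langle\nabla W(x),x'-x\rangle\le W(x')-W(x)+L\|x'-x\|^2\le-s\gamma+\tfrac32Lds^2=-\frac{\gamma^2}{6Ld}.$$
Integrate over $\mu$ and apply Jensen's inequality. □

### A.2 Proof of Lemma 3.1

Let $\alpha=\varepsilon/8$. Compute $g$ within $\alpha/(4\sqrt d)$ of $\nabla W(x)$, and a vertex $z$ of $\mathcal X$ that maximizes $\langle g,x-z\rangle$. Put $s=\alpha/(2Ld)$ and $x^+=[x+s(z-x)]_\Gamma$.

If the true gap exceeds $\alpha$, then $\langle\nabla W(x),x-z\rangle>\alpha/2$. Before rounding, $W$ therefore decreases by at least $s\alpha/2-Lds^2/2=2\Delta$. Rounding costs at most $Lh\sqrt d\le\Delta$. □

### A.3 Proof of Lemma 3.2

All scores are bounded in absolute value by an integer $B$ of polynomial length. Give unread entries the score $0$, and give the tape the potential
$$\sum_{i=1}^M(2B+1)^{M-i}s_i(a_i).$$
The neighbor of a tape is obtained by applying the returned correction. If there is none, the tape is its own neighbor.

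A correction at position $i$ leaves the earlier terms and the function $s_i$ unchanged. It raises term $i$ by at least $(2B+1)^{M-i}$. The later terms fall by at most $2B\sum_{j>i}(2B+1)^{M-j}=(2B+1)^{M-i}-1$. The potential thus increases strictly. At a local maximum, the procedure must return a solution. □

### A.4 Proof of Proposition 3.4

A nearest grid point is obtained by projecting onto $\mathcal X$ and moving each coordinate by at most $h/2$. Hence, for every $z\in\mathcal X$,
$$\|z_{l+1}-z\|^2\le\|z_l-z\|^2-2\lambda\langle g_l,z_l-z\rangle+4\lambda^2L^2+dh .$$
Summing over $l$ gives
$$\frac1T\sum_l\langle g_l,z_l-z\rangle\le\frac d{2\lambda T}+2\lambda L^2+\frac{dh}{2\lambda}\le\frac{3\varepsilon}{16}.$$
Add the average of the inequalities $\langle g_l,x-z_l\rangle\le\varepsilon/2$, and maximize over $z$. □

### A.5 Proof of Proposition 3.5

Define the *ascent at $x$* from a point $y\in\Gamma$ as follows. While $\operatorname{gap}(y,-\widehat g_y(x,y))>3\varepsilon/16$, apply Lemma 3.1 to $-f(x,\cdot)$. At each such step the true gap exceeds $\varepsilon/8$, so there are at most $2L/\Delta$ steps. The ascent never lowers $f(x,\cdot)$, and it ends with true gap at most $\varepsilon/4$.

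Let $y_K$ be the result of the ascent at $x_K$ from $0$. For $k=K-1,\dots,0$, let $y_k$ be the result of the ascent at $x_k$ from $y_{k+1}$. Since $\|x_{k+1}-x_k\|\le\eta\sqrt d$,
$$\operatorname{gap}\big(y_{k+1},-\widehat g_y(x_k,y_{k+1})\big)\le\varepsilon/4+Ld\eta+\varepsilon/16\le\varepsilon/2 .$$
If $y_{k+1}$ is not an objection to $(x_k,\bar z_k)$, it must therefore violate the second condition of Definition 3.3. Then $\langle\nabla_xf(x_k,y_{k+1}),x_k-\bar z_k\rangle>7\varepsilon/16$, and
$$f(x_{k+1},y_{k+1})\le f(x_k,y_{k+1})-\tfrac7{16}\eta\varepsilon+\tfrac12Ld\eta^2\le f(x_k,y_k)-\tfrac14\eta\varepsilon .$$
This cannot hold for all $k$, because $K\eta\varepsilon/4>2L$. We test each $y_{k+1}$ and return an objection. □

## B Proof of Membership and Completeness

### B.1 Membership in PPAD

Consider the Lipschitz map $(x,y)\mapsto\big(\Pi(x-\nabla_xf),\Pi(y+\nabla_yf)\big)$, where $\Pi$ is the projection onto $\mathcal X$. If $x'=\Pi(x-g)$, then $\langle g,x'-z\rangle\le\langle x-x',x'-z\rangle$ for all $z\in\mathcal X$. Hence $\operatorname{gap}(x,g)\le(\|g\|+\sqrt d)\|x-x'\|$.

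An $\varepsilon/(L+\sqrt d)$-approximate fixed point therefore gives an $\varepsilon$-IFNE made of Dirac measures. Both of our problems lie in PPAD.

If a problem reduces to a PPAD problem and to a PLS problem, it reduces to the task of solving either instance. That task lies in PPAD ∩ PLS = CLS. It thus remains to prove membership in PLS.

### B.2 Proof of Theorem 4.1

**The algorithm $\mathcal E$.** For rational polyhedra whose defining inequalities have a known bound on their encoding length, exact linear optimization and exact separation are equivalent in oracle-polynomial time [15, Theorem 6.4.9]. A bound on the encoding length of the vertices of a polytope implies a polynomially related bound for its inequalities [15, Lemma 6.2.4].

Let $\Phi,\Psi\subset\mathbb R^r$ be such polytopes, given by maximization oracles. Consider the polyhedron
$$\{(\xi,v):\ \xi\in\Phi,\ \ v\ge\langle\xi,\zeta\rangle\text{ for all }\zeta\in\Psi\}.$$
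We can separate from it by separating from $\Phi$ and maximizing over $\Psi$. Minimizing $v$ gives an optimal strategy $\phi^*$, and the symmetric computation gives $\psi^*$. By the minimax theorem, $(\phi^*,\psi^*)$ is a saddle point. This defines $\mathcal E$.

**Membership.** We verify the hypothesis of Lemma 3.2 for Algorithm 1. Suppose that Step 3 finds no correction. Let $\Phi$ and $\Psi$ be the convex hulls of the feature vectors of the two pools.

Every answer is then an exact maximizer over $\Phi$ or $\Psi$. So Step 2 was a legitimate run of $\mathcal E$ on these polytopes. It halted within its time bound and returned a saddle point, of value $v$ say. In particular, Step 4 is feasible.

Every point $x$ of the first pool satisfies $\langle\widehat\phi(x),\psi^*\rangle\ge v$. This includes the answer to the final call. Equality holds for every atom of $\mu$, since the $\mu$-average is $v$. If such an atom has gap greater than $\varepsilon/8$, then Lemma 3.1 and (3.1) give
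$$\langle\widehat\phi(x^+),\psi^*\rangle\le f(x^+,\nu)+\Delta/3\le f(x,\nu)-2\Delta/3\le v-\Delta/3 .$$
Step 5 then returns a correction. The same argument applies to $\nu$. If no correction is returned, every atom has gap at most $\varepsilon/8$, so $(\mu,\nu)$ is an $\varepsilon$-IFNE.

**Hardness.** Finding a KKT point of a quadratic polynomial $W$ over $[0,1]^d$ is CLS-complete [12]. Take $f(x,y)=W(x)$. Every $\varepsilon$-IFNE has an atom $x$ with $\operatorname{gap}(x,\nabla W(x))\le\varepsilon$.

With $s=\sqrt\varepsilon$, each coordinate of this atom satisfies $\partial_iW(x)\le s$ or $x_i\le s$. It also satisfies $-\partial_iW(x)\le s$ or $1-x_i\le s$. Keep one valid inequality from each pair, and minimize $s\ge0$ over $(x,s)$ with $x\in\mathcal X$. The optimum of this linear program has polynomial encoding length, independently of $\varepsilon$. For exponentially small $\varepsilon$ it is therefore zero, which yields a KKT point. □

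### B.3 Proof of Theorem 4.2

Algorithm 2 reads at most $KT$ entries and runs in polynomial time. Suppose that it returns a pair in Step 2. Proposition 3.4 and the accuracy of $\widehat g$ give $\mathcal J_\mu\le3\varepsilon/4$. Definition 3.3 gives $\mathcal J_\nu\le9\varepsilon/16$. So the pair is a solution.

Otherwise Step 3 replaces an entry of score $0$ by one of score $1$, which is a correction. Lemma 3.2 and §B.1 complete the proof. □

## C Proof of UEOPL-Hardness

### C.1 Records and Checkpoints

An instance of UniqueEOPL [13] consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^m-1\}$, with $P(0^n)=0^n\ne S(0^n)$ and $V(0^n)=0$. A solution is any of the following:

1. a string $u$ with $P(S(u))\ne u$;
2. a string $u\ne S(u)$ with $P(S(u))=u$ and $V(S(u))\le V(u)$;
3. a string $u\ne0^n$ with $S(P(u))\ne u$;
4. distinct strings $u,u'$, neither fixed by $S$, with $V(u)=V(u')$ or $V(u)<V(u')<V(S(u))$.

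Call $u$ *valid at time $t$* if $V(u)\le t<V(S(u))$. We use three facts.

- We may assume that $0^n$ is valid at time $0$. Otherwise it is a solution of type 1 or 2, and we take $f=0$.
- Two distinct strings valid at the same time form a solution of type 4.
- If $u$ is valid at time $t$, then one of $u,S(u)$ is valid at time $t+1$, or one of them is a solution.

To check the last fact, put $u'=S(u)$ and suppose that neither string is valid at time $t+1$. Then $V(S(u'))\le V(u')=t+1$. If neither has type 1, then $P(u')=u\ne u'=P(S(u'))$. Hence $u'\ne S(u')$, and $u'$ has type 2.

Write $t[j]=2^j\lfloor t/2^j\rfloor$. A *record* is a tuple $c=(t,u_0,\dots,u_{m-1})$ in which $u_j$ is valid at time $t[j]$. We call $t(c)=t$ its time, and note that $t(c)+1<2^m$. Two distinct records with the same time yield a solution. Order the records by time, breaking ties lexicographically. The smallest is the *root* $(0,0^n,\dots,0^n)$.

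From $c$ we obtain a record of time $t[j]$ by replacing $u_0,\dots,u_{j-1}$ with $u_j$. Moreover, each $(t+1)[j]$ equals $t+1$ or $t[j]$. By the third fact, we can thus compute from $c$ either a record of time $t+1$ or a solution. In the second case we call $c$ *terminal*.

Let $c,c'$ be records such that $t(c)\le t(c')$ and $c'$ is not terminal. Take the smallest dyadic interval containing $t(c)$ and $t(c')+1$, and write its length as $2^{H(c,c')}$. Then $1\le H(c,c')\le m$. The right half of this interval begins at time $(t(c')+1)[H(c,c')-1]$. Let $\operatorname{hint}(c,c')$ be the record of that time computed from $c'$ by the two operations above. Its time exceeds $t(c)$. For all other pairs, put $H(c,c')=0$ and leave the hint undefined.

### C.2 Encoding Records as Directions

Set
$$\theta=\frac1{108m^2},\qquad R=\frac{13m}\theta,\qquad D=m(n+1),\qquad\varepsilon=\frac{\theta^2}{96m}.$$
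Let $q$ be the least power of $4$ above $2048R^6D$. Put $d=q^2$, and index the coordinates by $\mathbb F_q^2$.

Read the bits of a record $c$ as the coefficients of a polynomial of degree less than $D$ over $\mathbb F_q$. Let $p_c\in\mathbb R^d$ be $q^{-1/2}$ times the indicator of its graph. Then
$$\|p_c\|=1,\qquad0\le\langle p_c,p_{c'}\rangle\le D/q\quad(c\ne c').\tag{C.1}$$
A record is *listed at $x$* if $\langle p_c,x\rangle\ge1$.

**Lemma C.1.** If $\|x\|^2\le2R^2$, then at most $4R^2$ records are listed at $x$. The Gram matrix of their vectors has norm at most $2$, and the list can be computed in polynomial time.

*Proof.* By (C.1), any collection of at most $4R^2+1$ of the vectors has Gram norm at most $2$. If all its members are listed, its size is at most $\sum_c\langle p_c,x\rangle^2\le2\|x\|^2\le4R^2$. This proves the first two claims.

Call a coordinate *heavy* if its value is at least $1/(2\sqrt q)$. There are at most $8R^2q$ heavy coordinates. For a listed $c$, they contribute at least $1/2$ to $\langle p_c,x\rangle$. By Cauchy–Schwarz, the graph of $c$ contains at least $q/(8R^2)$ of them.

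Given $s$ distinct points of $\mathbb F_q^2$, Sudan's algorithm [23] finds, in time polynomial in $q$, all polynomials of degree at most $D$ passing through more than $2\sqrt{Ds}$ of them. Our choice of $q$ gives $q/(8R^2)>2\sqrt{8DR^2q}$. We run this algorithm on the heavy coordinates and test each candidate. □

### C.3 The Payoff

We use two nondecreasing functions $\sigma,\chi:\mathbb R\to[0,1]$ with Lipschitz derivatives.

- The function $\sigma$ is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. In between, $\sigma(1+s)=3s^2-2s^3$. It satisfies $(\sigma')^2\le12\sigma$.
- The function $\chi$ is $0$ on $(-\infty,-2]$ and $1$ on $[3,\infty)$. Its derivative is $1/4$ on $[-1,2]$ and is affine on the two remaining intervals.

A point $x$ defines a random record $C_x$ as follows. Always mark the root. Mark every other record $c$ independently with probability $a_c=\sigma(\langle p_c,x\rangle)$. Let $C_x$ be the largest marked record. Define
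$$A(c,c';x)=\begin{cases}H(c,c')-\chi\big(\langle p_{\operatorname{hint}(c,c')},x\rangle\big),&H(c,c')\ge1,\\0,&H(c,c')=0,\end{cases}$$
and, with $C_x$ and $C_y$ independent,
$$G(x,y)=\mathbb E\big[A(C_x,C_y;x)-A(C_y,C_x;y)\big].$$
Since $0\le A\le m$, we have $|G|\le m$. Finally, let $\kappa(x)=1-\sigma(\|x\|^2/R^2)$ and
$$f(x,y)=\kappa(x)\kappa(y)G(x,y)+\tfrac\theta2\big(\|x\|^2-\|y\|^2\big),\qquad x,y\in[-2R,2R]^d .$$
This payoff is antisymmetric. An affine rescaling to $[0,1]^d$ preserves all gaps and changes $L$ polynomially, so we work on the larger box.

**Lemma C.2.** The payoff $f$ satisfies Assumption 2.1 with $L$ polynomial in $m$ and $n$. Moreover,
$$\|\nabla_xf(x,y)-\theta x\|\le12m .\tag{C.2}$$

*Proof.* The first term of $f$ vanishes unless $\|x\|^2,\|y\|^2\le2R^2$, so assume these bounds. Near $(x,y)$, only the root and the records listed at $x$ or $y$ can be marked.

Thus $G$ is locally a polynomial in $O(R^4)$ variables, namely the marking probabilities and the values of $\chi$. It is affine in each variable and bounded by $m$ on the unit cube. Its first and second partial derivatives are therefore bounded by $4m$. The chain rule gives a polynomial Lipschitz constant for $\nabla f$.

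Let $s_c$ be the probability that no record larger than $c$ is marked. Then $\mathbb P(C_x=c)=a_cs_c$, where $a_c=1$ for the root. By Lemma C.1, we can evaluate $f$ and $\nabla f$ exactly in polynomial time. Differentiation gives
$$-\nabla_xG=\sum_cb_c\,p_c,\qquad b_c=-\frac{\partial G}{\partial a_c}\,\sigma'(\langle p_c,x\rangle)+\mathbb P\big(\operatorname{hint}(C_x,C_y)=c\big)\,\chi'(\langle p_c,x\rangle).\tag{C.3}$$
The first term of $b_c$ is present only for listed records other than the root.

Marking $c$ matters only if no larger record is marked, so $|\partial G/\partial a_c|\le2ms_c$. By the Gram bound, the first terms together contribute a vector of squared norm at most
$$2\sum_c4m^2s_c^2\cdot12a_c\le96m^2 .$$
The second terms contribute a vector of norm at most $1/4$. Hence $\|\nabla_xG\|\le11m$. Since $\|\nabla\kappa\|\le5/R\le1$, the bound (C.2) follows. □

### C.4 Proof of Theorem 4.3

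Let $(\mu,\nu)$ be a finitely supported $\varepsilon$-IFNE. Let $\mathcal R_0$ consist of the root and all records listed at atoms of norm less than $R$. Let $\mathcal R$ consist of $\mathcal R_0$ and the hints of all pairs from $\mathcal R_0$. The decoder computes both sets. It obtains a solution if $\mathcal R_0$ contains a terminal record, or if two distinct records of $\mathcal R$ have the same time. We suppose that neither happens and derive a contradiction.

**Step 1: Removing non-stationary atoms.** Delete all atoms whose gap exceeds $\theta/2$, and renormalize to obtain $(\mu',\nu')$. By Markov's inequality, each player loses mass at most $\theta/(48m)$.

If $\|x\|\ge R$, then (C.2) gives
$$\operatorname{gap}(x,\nabla_xf(x,\nu))\ge\langle\nabla_xf(x,\nu),x\rangle\ge R(\theta R-12m)\ge1 .$$
So every remaining atom has norm less than $R$. The unit ball around it lies in the box, whence $\|\nabla_xf(x,\nu)\|\le\theta/2$. By (C.2), replacing $\nu$ with $\nu'$ changes this gradient by at most $24m\cdot\theta/(48m)=\theta/2$. The same reasoning applies to the other player. Hence every atom $x$ of $\mu'$ satisfies
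$$\|\theta x+\nabla_xG(x,\nu')\|\le\theta .\tag{C.4}$$

**Step 2: Advancing never hurts.** On $\mathcal R_0\times\mathcal R_0$, the function $H(c,c')$ is nonincreasing in $c$ and nondecreasing in $c'$. We claim that the same holds for $A$.

If a change of one argument alters $H$, then $A$ moves weakly in the same direction, because $H-1\le A\le H$. If the change leaves a positive value of $H$ unaltered, then the dyadic interval is also unaltered, since it is determined by $H$ and the other argument. The two hints then have the same time, so they are the same record, and $A$ is unaltered. This proves the claim.

The integrand of $G$ is therefore nonincreasing in $C_x$, and so $\partial G/\partial a_c\le0$. Fix an atom $x$ of $\mu'$. Let $C'=C_y$ with $y\sim\nu'$, and put $w_c=\mathbb P(\operatorname{hint}(C_x,C')=c)$. Averaging (C.3) over $\nu'$ gives
$$-\nabla_xG(x,\nu')=\sum_c\bar b_c\,p_c,\qquad\bar b_c\ge w_c\,\chi'(\langle p_c,x\rangle)\ge0 .$$

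**Step 3: No hint is likely.** All inner products in (C.1) are nonnegative. Testing (C.4) against $p_c$ therefore gives
$$\theta\langle p_c,x\rangle\ge\bar b_c-\theta .$$
In particular $\langle p_c,x\rangle\ge-1$. If $\langle p_c,x\rangle\le2$, then $w_c/4\le\bar b_c\le3\theta$. If $\langle p_c,x\rangle>2$, then $c$ is always marked, so $t(C_x)\ge t(c)$ and $w_c=0$. In both cases $w_c\le12\theta$.

**Step 4: Each player is ahead.** Fix $j\in\{1,\dots,m\}$. For a dyadic interval $Q$ of length $2^j$, let $\alpha_Q$ be the probability that $t(C_x)$ lies in its left half. Let $\beta_Q$ be the probability that $t(C')+1$ lies in its right half.

These two events are independent. When both occur, the hint is the unique record of $\mathcal R$ whose time begins the right half. Hence $\alpha_Q\beta_Q\le12\theta$. By Cauchy–Schwarz,
$$\mathbb P\big(H(C_x,C')=j\big)=\sum_Q\alpha_Q\beta_Q\le\sqrt{12\theta}\sum_Q\sqrt{\alpha_Q\beta_Q}\le\sqrt{12\theta}=\frac1{3m}.$$
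Sum over $j$ and average over $x$. For independent $x\sim\mu'$ and $y\sim\nu'$, we obtain $\mathbb P(t(C_x)\le t(C_y))\le1/3$. By antisymmetry, also $\mathbb P(t(C_y)\le t(C_x))\le1/3$. One of these events always occurs, which is a contradiction. □

## D Proof of the Black-Box Separation

### D.1 Random Lines

Suppose that a black-box reduction exists, and let $n$ be large. Write $\widehat g^I$ for the computed gradient of $f^I$. The points $x_k$ used below have polynomial encoding length. We may thus choose a polynomial bound $w$ with two properties:

- Computing $\widehat g^I(x_k,y)$ for $y\in\Gamma$ takes at most $w$ queries.
- Decoding a pair $\big(\delta_{x_k},T^{-1}\sum_l\delta_{y_l}\big)$ with all $y_l\in\Gamma$ takes at most $w-3$ queries.

The *trace* of $(x,y)$ on $I$ is the set of entries read while computing $\widehat g^I(x,y)$. It *mentions* the nodes that were read and the nodes they point to, at most $3w$ in all.

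A *line* $U=(u_0,\dots,u_N)$, with $u_0=0$, is the table in which consecutive nodes $(j,u_j)$ point to each other and all other pointers are empty. We draw $u_1,\dots,u_N$ independently and uniformly. Call an objection for $f^U$ *$c$-detached* if its trace reads no node of the line at level $c$, at level $c+1$, or above level $N/2$.

### D.2 A Process Driven by Average Objections

Put $\rho=N^{-1/2}$. Start with $k=0$, $x_0=0$, $z=0$ and $c=w+2$, and repeat the following *test*.

Let $E$ be the set of lines $U'$ that agree with $U$ up to level $c$ and admit a $c$-detached objection to $(x_k,z)$. Fix one such objection $y(U')$ for each $U'\in E$. The test is *positive* if
$$\mathbb P(U\in E\mid u_0,\dots,u_c)\ge\rho,$$
and *negative* otherwise. At a positive test, do two things.

- Let $g$ be the mean of $\widehat g_x^{U'}(x_k,y(U'))$ over uniform $U'\in E$, and set $z\leftarrow[z-\lambda g]_\Gamma$.
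- Using fresh randomness, draw a uniform *sample* $U'\in E$. Store it with its objection and its trace.

After every test, increase $c$ by one. After $2w+1$ consecutive negative tests at $x_k$, set $\bar z_k=z$ and $x_{k+1}=x_k+\eta(\bar z_k-x_k)$, reset $z=0$, and increase $k$. The process *succeeds* when $T$ positive tests occur at one point $x_k$. It *fails* when it reaches $x_K$.

There are at most $Q=KT(2w+1)$ tests. The test with index $c$ is determined by $u_0,\dots,u_c$. The samples never influence the process.

**Lemma D.1.** The process succeeds with probability $1-o(1)$.

*Proof.* The probability that $U\in E$ at some negative test is at most $Q\rho=o(1)$.

If the process fails, apply Proposition 3.5 to $f^U$. This yields an objection to some $(x_k,\bar z_k)$, together with its trace. The process and this computation make polynomially many queries to $U$, say $Q'$ in all.

Until some query hits a node of the line that has not yet been mentioned, the mentioned nodes of the line form an initial segment. Each unmentioned label remains uniform over at least $N-Q'$ values. So, with probability at least $1-Q'/(N-Q')$, no node of the line above level $N/2$ is read.

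In that case each of the at most $w$ entries in the trace rules out at most two values of $c$. The objection is then $c$-detached for one of the last $2w+1$ tests at $x_k$. All these tests were negative and used the target $\bar z_k$. Hence $U\in E$ at a negative test, an event of probability $o(1)$. □

Say that a sample drawn at index $c$ is *in conflict* if either of the following holds.

- (a) Its trace mentions a node of $U$ above level $c$.
- (b) The trace of another sample mentions a node of this sample's line above level $c$.

**Lemma D.2.** With probability $1-o(1)$, no sample is in conflict.

*Proof.* Given $u_0,\dots,u_c$, the sample is independent of the later labels of $U$. So (a) has probability at most $3w/N$.

Given $U$, the samples are independent. Each is a uniform continuation conditioned on an event of probability at least $\rho$. It therefore contains a fixed node above its index with probability at most $1/(\rho N)$. For a fixed pair of samples, (b) thus has probability at most $3w/(\rho N)$. A union bound over at most $Q$ samples and $Q^2$ pairs completes the proof. □

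### D.3 Proof of Theorem 4.4

Condition on a line $U$ for which the process succeeds, at a point $x$ and with final index $C$. For the $T$ positive tests at $x$, write $c_l$ for the index, $U_l$ for the sample, $y_l$ for its objection, and $g_l$ for the mean. Put $g_l'=\widehat g_x^{U_l}(x,y_l)$.

The means satisfy the hypotheses of Proposition 3.4, because those hypotheses are preserved by averaging. The vectors $g'_l$ are independent, with means $g_l$ and norms at most $2L$. By Chebyshev's inequality,
$$\Big\|\frac1T\sum_l(g'_l-g_l)\Big\|\le\frac{\varepsilon}{4\sqrt d}\tag{D.1}$$
holds with probability at least $1-64dL^2/(T\varepsilon^2)=3/4$. By Lemmas D.1 and D.2, we can fix a successful outcome that satisfies (D.1) and has no conflict.

**Merging the traces.** Let $\tau$ consist of the $T$ traces and the entries of the nodes $(j,u_j)$ of $U$ with $j<C$. Since $y_l$ is $c_l$-detached, its trace contains only three kinds of entries.

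1. Entries of nodes of $U_l$ below level $c_l$. These agree with $U$.
2. Entries of nodes of $U_l$ at levels from $c_l+2$ to $N/2$. They mention only nodes of $U_l$ above level $c_l$. As there is no conflict, these nodes lie off $U$ and are mentioned by no other trace.
3. Empty entries of nodes off $U_l$. These nodes lie off $U$, by agreement up to level $c_l$ and by the absence of conflict above it. They also avoid the nodes mentioned by entries of the second kind.

Hence $\tau$ is a consistent partial table.

Let $I$ be any table extending $\tau$. It reproduces every trace, so $\widehat g^I(x,y_l)=\widehat g^{U_l}(x,y_l)$. Consider the pair $\big(\delta_x,T^{-1}\sum_l\delta_{y_l}\big)$ in the game $f^I$. Proposition 3.4, the bound (D.1) and the accuracy of $\widehat g^I$ give
$$\mathcal J_\mu\le\tfrac{11}{16}\varepsilon+\tfrac14\varepsilon+\tfrac1{16}\varepsilon=\varepsilon,\qquad\mathcal J_\nu\le\tfrac12\varepsilon+\tfrac1{16}\varepsilon\le\varepsilon .$$
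This pair is therefore an $\varepsilon$-IFNE for *every* extension of $\tau$.

**Defeating the decoder.** Call a node *open* if $\tau$ points to it but does not contain its entry. The partial table has the following properties.

- Every nonempty entry other than the root's has two pointers.
- Every pointer leads to an open node or to a node that points back.
- No node receives two pointers from the same side.

All open nodes have levels between $w+2$ and $N/2+1$.

Run the decoder on our pair, and extend $\tau$ as it asks for new entries. A node that is not open receives an empty entry. An open node points back to the nodes that point to it. On a side with no such node, it points to a node that has never been mentioned. These answers preserve the three properties. Each answer widens the range of open levels by at most one, so levels $0$ and $N$ are not reached within $w$ queries.

When the decoder outputs a node, use the remaining three queries to fix its entry and the entries of the nodes it points to. Complete the table arbitrarily. The output is now either the root, which has an edge, or another node with zero or two edges. It is not a solution, although the decoder received an $\varepsilon$-IFNE. This contradiction proves the theorem. □
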